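\documentclass[10pt]{article}
\title{Single-valued proximity operators beyond convexity:\\ global optimality and an extension theorem in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator*{\amin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cco}{\overline{\mathrm{conv}}\,}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\maketitle

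\begin{abstract}
\noindent We study the proper lower semicontinuous functions on a separable real Hilbert space whose proximity operator is single-valued at every point and for every stepsize. In finite dimensions these are exactly the convex functions. We prove that in any dimension their local minima are global, and that for a generic center the proximal point depends continuously on the stepsize. If the initial sublevel set is bounded, inexact proximal point methods with a regularizer of order $p>2$, or with a ball constraint, drive the values to the global infimum at explicit rates. This fails for $p=2$. We also prove that every proper lower semicontinuous function that is bounded below on a separable Hilbert space $X$ is the restriction of a member of this class on $X\times\ell_2$. If the given function is $C^\infty$ and bounded together with each of its derivatives, the extension can be chosen with the same property.

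\medskip

\noindent{\small \emph{Keywords.} Nonconvex optimization, Proximity operator, Proximal point algorithm, Chebyshev set, Global optimality}
\end{abstract}

\section{Introduction}

This study is motivated by the work of Grad and Lara \cite{GRL}, who extended the proximal point algorithm to what they called prox-convex functions. They stress that their iterates are uniquely determined. They also remark that the only functions known to them with a single-valued proximity operator are the convex, prox-convex and weakly convex ones, and they name Hilbert spaces as a direction for further work. Their convergence proof rests on a variational inequality that is part of the definition of prox-convexity. We ask what the uniqueness of the proximal step gives by itself, and how large the class of functions enjoying it is.

Call a proper lower semicontinuous function \textit{prox-Chebyshev} if its proximity operator is single-valued everywhere for every stepsize. On $\R^n$ such a function is convex (see \cite{WAN,BMW}), and the same holds on a Hilbert space for weakly lower semicontinuous functions (see \cite{VHU}). For indicator functions the question is the convexity problem for Chebyshev sets \cite{KLE,ASP,BAV}. Johnson \cite{JOH} gave a counterexample in an incomplete space, and Ricceri \cite{RI2} proposed to attack the complete case through nonconvex functions with unique proximal points. Nonconvex Chebyshev sets in $\ell_2$ were recently constructed in \cite{NCS}. Hence nonconvex prox-Chebyshev functions are now known to exist, and one can no longer reach their optimization theory by proving that they are convex.

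When $h$ is convex and differentiable, the analysis of proximal methods relies on the equivalence
\begin{equation}\label{eq:convex}
 \overline{x}=\prox_{\gamma h}(z)\ \Longleftrightarrow\ z-\overline{x}=\gamma\nabla h(\overline{x}),
\end{equation}
and on the fact that local minima are global. Our first main result (Theorems \ref{th:path} and \ref{th:ineq}, Corollary \ref{cor:global}) shows that the second fact holds for every prox-Chebyshev function on a separable Hilbert space. For those of class $C^2$, \eqref{eq:convex} is replaced by
\begin{equation}\label{eq:second}
 \overline{x}=\prox_{\gamma h}(z)\ \Longleftrightarrow\ z-\overline{x}=\gamma\nabla h(\overline{x})\ \text{ and }\ \id+\gamma\nabla^2h(\overline{x})\succeq0 .
\end{equation}
The reason is that, for generic $z$, the whole path $\gamma\mapsto\prox_{\gamma h}(z)$ is continuous. The closest results we know are Vlasov's theorem that Chebyshev sets in Hilbert spaces meet open balls in connected sets (see \cite{BAV}), and Ricceri's work \cite{RI1} on paths of unique minimizers. The latter needs sequentially compact sublevel sets, which are not available here.

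Our second main result (Theorems \ref{th:model} and \ref{th:ext}) shows that the class is very large. Every proper lower semicontinuous function that is bounded below on a separable Hilbert space is the restriction of a prox-Chebyshev function to a closed subspace. All these extensions use one fixed perturbation, which is $C^\infty$ with bounded derivatives, so \eqref{eq:second} does apply to nonconvex functions. The construction is self-contained and does not use \cite{NCS}.

Section \ref{sec:2} collects the tools. Both main results are proved in Section \ref{sec:3}. In Section \ref{sec:4} we derive global rates for proximal point methods of order $p>2$ and for the cubic regularization of Newton's method, assuming a bounded initial sublevel set. We also show there that the classical algorithm with bounded stepsizes can stall, so the convergence theorem of \cite{GRL} itself does not extend to this class.

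\section{Preliminaries}\label{sec:2}

Throughout, $H$ and $X$ are separable real Hilbert spaces and $\N=\{1,2,\dots\}$. By $\B(c,r)$ we denote a closed ball and by $\cco$ the closed convex hull. A set is \textit{residual} if it contains a dense $G_\delta$ set. For a proper function $h:H\to\R\cup\{+\infty\}$ and $\gamma>0$, the \textit{Moreau envelope} and the \textit{proximity operator} are
\[
 {}^{\gamma}h(z)=\inf_{x\in H}\Big[h(x)+\frac{\|x-z\|^2}{2\gamma}\Big],\qquad
 \prox_{\gamma h}(z)=\amin_{x\in H}\Big[h(x)+\frac{\|x-z\|^2}{2\gamma}\Big].
\]
We identify a singleton with its element. The following facts can be found in \cite{PHE,BOV}. Part $(b)$ is due to Asplund and Lindenstrauss, and part $(c)$ to \v{S}mulian.

\begin{lemma}\label{le:convex}
Let $\Psi$ be a finite, convex and lower semicontinuous function on an open convex subset $U$ of a Hilbert space.
\begin{itemize}
\item[$(a)$] $\Psi$ is locally Lipschitz. Its subdifferential is monotone and locally bounded, and has a sequentially norm$\times$weak closed graph over $U$.
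\item[$(b)$] $\Psi$ is Fr\'echet differentiable on a residual subset of $U$.
\item[$(c)$] If $\Psi$ is Fr\'echet differentiable at $z$, and $a_k\le\Psi$ are continuous affine functions with $a_k(z)\to\Psi(z)$, then $\nabla a_k\to\nabla\Psi(z)$ in norm.
\end{itemize}
\end{lemma}

We also need the Lusin--Souslin theorem \cite[Theorem 13.7]{KEC}.

\begin{lemma}\label{le:LS}
Every Borel subset of a complete separable metric space is the image of a closed subset of $\N^\N$ under a continuous injective map.
\end{lemma}

Finally, for a set $A\subseteq\B(0,r)$ in a Hilbert space one has
\begin{equation}\label{eq:hull}
 w\in\cco A,\ \ \|w\|=r\quad\Longrightarrow\quad w\in\overline{A}.
\end{equation}
Indeed, $\sup_{a\in A}\langle w,a\rangle=r^2$ and $\|w-a\|^2\le2r^2-2\langle w,a\rangle$.

\section{Prox-Chebyshev functions}\label{sec:3}

We first show which consequences of convexity survive when only the uniqueness of proximal points is assumed. Then we construct members of the class.

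\subsection{Definition and first properties}

\begin{definition}
A proper and lower semicontinuous function $h:H\to\R\cup\{+\infty\}$ is \emph{prox-Chebyshev} if $\prox_{\gamma h}(z)$ has exactly one element for every $z\in H$ and every $\gamma>0$.
\end{definition}

\begin{remark}\label{re:basic}
\begin{itemize}
\item[$(i)$] Every proper, convex and lower semicontinuous function is prox-Chebyshev. The class is stable under multiplication by positive constants and, by completing the square, under addition of $c\|\cdot-z\|^2$ with $c>0$.
\item[$(ii)$] Regularity of the proximity operator on all of $H$ leads back to convexity, by a classical argument (cf. \cite{ASP}). Put $\varphi=\gamma h+\frac12\|\cdot\|^2$. If $\prox_{\gamma h}$ is continuous, it is the gradient of the conjugate $\varphi^*$. Then $\varphi=\varphi^{**}$ on $\dom\partial\varphi^{**}$, and hence everywhere, by the Br\o ndsted--Rockafellar theorem and lower semicontinuity. If $\prox_{\gamma h}$ is nonexpansive, as it is for a function that is prox-convex on the whole space, then $\varphi$ is $1$-strongly convex and $h$ is convex.
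\end{itemize}
\end{remark}

Let $h$ be prox-Chebyshev and write $\pi(z,\gamma)=\prox_{\gamma h}(z)$. On $H\times\,]0,+\infty[$ define
\[
 A_x(z,\gamma)=\langle z,x\rangle-\tfrac12\|x\|^2-\gamma h(x)\quad(x\in\dom h),\qquad \psi=\sup_{x\in\dom h}A_x .
\]
At $(z,\gamma)$ the supremum is attained exactly at $x=\pi(z,\gamma)$. Each $A_x$ is affine in $(z,\gamma)$. Hence $\psi$ is finite, convex and lower semicontinuous, and
\begin{equation}\label{eq:sub}
 \big(\pi(z,\gamma),-h(\pi(z,\gamma))\big)\in\partial\psi(z,\gamma).
\end{equation}
In particular, $\gamma\mapsto h(\pi(z,\gamma))$ is nonincreasing. We call $\{x_k\}_k$ a \textit{minimizing sequence at} $(z,\gamma)$ if it is one for the proximal subproblem, that is, if $A_{x_k}(z,\gamma)\to\psi(z,\gamma)$.

\begin{lemma}\label{le:minseq}
Let $h$ be prox-Chebyshev, $z\in H$ and $\gamma>0$.
\begin{itemize}
\item[$(a)$] If $(z_k,\gamma_k)\to(z,\gamma)$, then $\{\pi(z_k,\gamma_k)\}_k$ is a bounded minimizing sequence at $(z,\gamma)$.
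\item[$(b)$] If $\partial\psi(z,\gamma)$ is a singleton, then every minimizing sequence at $(z,\gamma)$ satisfies $x_k\to\pi(z,\gamma)$ in norm and $h(x_k)\to h(\pi(z,\gamma))$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ By \eqref{eq:sub} and Lemma \ref{le:convex}$(a)$, the affine functions $A_{\pi(z_k,\gamma_k)}$ have bounded gradients. They agree with $\psi$ at $(z_k,\gamma_k)$, and $\psi$ is continuous.

$(b)$ We have $A_{x_k}\le\psi$ and $A_{x_k}(z,\gamma)\to\psi(z,\gamma)$, and $\psi$ is bounded near $(z,\gamma)$. So the gradients $(x_k,-h(x_k))$ are bounded, and their weak cluster points lie in $\partial\psi(z,\gamma)$. With $\overline x=\pi(z,\gamma)$, this gives $x_k\rightharpoonup\overline x$ and $h(x_k)\to h(\overline x)$. Since $A_{x_k}(z,\gamma)\to A_{\overline x}(z,\gamma)$, we get $\|x_k\|\to\|\overline x\|$, so the convergence is strong.
\end{proof}

\subsection{The proximal path and global optimality}

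For one fixed stepsize, generic well-posedness of the proximal subproblem is classical and needs no uniqueness assumption. The next result gives it for all stepsizes at once.

\begin{theorem}\label{th:path}
Let $h$ be prox-Chebyshev on $H$. There is a residual set $\mathcal G\subseteq H$ with the following properties for every $z\in\mathcal G$.
\begin{itemize}
\item[$(a)$] For every $\gamma>0$, each minimizing sequence at $(z,\gamma)$ converges in norm to $\prox_{\gamma h}(z)$.
\item[$(b)$] The path $\gamma\mapsto\prox_{\gamma h}(z)$ is norm continuous on $]0,+\infty[$. Along it, $h$ is continuous and nonincreasing, and tends to $\inf h$ as $\gamma\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The limit in $(b)$ follows from $h(\pi(z,\gamma))\le h(y)+\|y-z\|^2/(2\gamma)$ for all $y$. By Lemma \ref{le:minseq}, it remains to find a residual set of points $z$ such that $\partial\psi(z,\gamma)$ is a singleton for all $\gamma>0$.

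\medskip
\noindent\textit{Step 1: the last coordinate of the subgradients.} For rational $t>\inf h$, let
\[
 \Psi_t(z)=\inf_{\gamma>0}\,[\psi(z,\gamma)+\gamma t].
\]
This function is convex. It lies below $\psi(\cdot,1)+t$, and above $\langle\cdot,x\rangle-\frac12\|x\|^2$ for any $x$ with $h(x)\le t$. So it is finite and continuous. Let $\mathcal G_1$ be the residual set on which all these functions are Fr\'echet differentiable. We claim that $\psi(z,\cdot)$ is differentiable for $z\in\mathcal G_1$.

Suppose that at some $\gamma$ its left and right derivatives are $-t_1<-t_2$. For large $k$ put $v_k=\pi(z,\gamma-1/k)$ and $v'_k=\pi(z,\gamma+1/k)$. Both are bounded minimizing sequences at $(z,\gamma)$, and \eqref{eq:sub} gives $h(v_k)\to t_1$ and $h(v'_k)\to t_2$. Fix a rational $t\in\,]t_2,t_1[$. Then $t>\inf h$ and $\Psi_t(z)=\psi(z,\gamma)+\gamma t$.

For large $k,l$, define $\lambda_{kl}\in\,]0,1[$ by $\lambda_{kl}h(v_k)+(1-\lambda_{kl})h(v'_l)=t$. Then $\lambda_{kl}\to\lambda\in\,]0,1[$ as $k,l\to+\infty$. The expression
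\[
 a_{kl}(z')=\lambda_{kl}A_{v_k}(z',\gamma')+(1-\lambda_{kl})A_{v'_l}(z',\gamma')+\gamma't
\]
does not depend on $\gamma'$. Hence $a_{kl}\le\Psi_t$, and taking $\gamma'=\gamma$ shows that $a_{kl}(z)\to\Psi_t(z)$. By Lemma \ref{le:convex}$(c)$,
\[
 \lambda v_k+(1-\lambda)v'_l\to\nabla\Psi_t(z)\quad\text{in norm as }k,l\to+\infty .
\]
The two indices are independent, so both sequences are Cauchy. By lower semicontinuity their limits are proximal points, so both equal $\pi(z,\gamma)$. As the sequences are minimizing, $h(v_k)$ and $h(v'_k)$ both tend to $h(\pi(z,\gamma))$. This contradicts $t_1\neq t_2$.

Thus, for $z\in\mathcal G_1$ and any $\gamma>0$, all elements of $\partial\psi(z,\gamma)$ have the same last coordinate.

\medskip
\noindent\textit{Step 2: the other coordinates.} Fix an orthonormal basis of $H$. For a basis vector $e$, rationals $\alpha<\beta$ and $n\in\N$, let $E$ be the set of those $z$ for which there are $\gamma\in[1/n,n]$ and
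\[
 (u,\tau),\,(u',\tau)\in\partial\psi(z,\gamma)\quad\text{with}\quad\langle u,e\rangle\le\alpha,\quad\langle u',e\rangle\ge\beta .
\]
By Lemma \ref{le:convex}$(a)$, $E$ is closed. Suppose that it contains a segment $z+[0,d]e$ with $d>0$. For $M\in\N$ and $j=0,\dots,M$, choose data $\gamma_j,\tau_j,u_j,u'_j$ for the point $z+(jd/M)e$. For $i<j$, monotonicity applied to $(u_j,\tau_j)$ and $(u'_i,\tau_i)$ gives
\[
 (\tau_j-\tau_i)(\gamma_j-\gamma_i)\ge(\beta-\alpha)d/M .
\]
So the $M+1$ numbers $\gamma_j+\tau_j$ are at mutual distance at least $2\sqrt{(\beta-\alpha)d/M}$. They therefore span an interval of length at least $2\sqrt{(\beta-\alpha)dM}$. This is impossible for large $M$, because $\partial\psi$ is bounded on compact sets. Hence $E$ is nowhere dense.

Removing these countably many sets $E$ from $\mathcal G_1$ gives the required $\mathcal G$.
\end{proof}

From the generic statement we obtain an inequality that holds at every point. It plays the role of the convexity inequality in what follows.

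\begin{theorem}\label{th:ineq}
Let $h$ be prox-Chebyshev on $H$, $x,y\in\dom h$, $t\in[0,1]$, $c\in H$ and $r>0$. Then
\begin{equation}\label{eq:main}
 r^2>(1-t)\|x-c\|^2+t\|y-c\|^2\quad\Longrightarrow\quad\inf_{\B(c,r)}h\le(1-t)h(x)+th(y).
\end{equation}
\end{theorem}

\begin{proof}
Put $\overline h=(1-t)h(x)+th(y)$. Choose $z\in\mathcal G$ so close to $c$ that $r'=r-\|z-c\|$ is positive and
\[
 \rho:=(1-t)\|x-z\|^2+t\|y-z\|^2<r'^2 .
\]
Let $v_\gamma=\pi(z,\gamma)$. Comparing $v_\gamma$ with $x$ and with $y$, and averaging, we get
\begin{equation}\label{eq:avg}
 2\gamma h(v_\gamma)+\|v_\gamma-z\|^2\le2\gamma\overline h+\rho .
\end{equation}
Since $h(v_\gamma)\ge h(v_1)$ for $\gamma\le1$, it follows that $\|v_\gamma-z\|<r'$ for small $\gamma$. If $\|v_\gamma-z\|=r'$ for some $\gamma$, then $v_\gamma\in\B(c,r)$ and \eqref{eq:avg} gives $h(v_\gamma)\le\overline h$. Otherwise, by continuity, the whole path stays in $\B(z,r')\subseteq\B(c,r)$. Then $\inf_{\B(c,r)}h=\inf h\le\overline h$.
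\end{proof}

\begin{corollary}\label{cor:global}
Let $h$ be prox-Chebyshev on $H$ and $\overline x\in\dom h$.
\begin{itemize}
\item[$(a)$] If $h(v)\ge h(\overline x)-o(\|v-\overline x\|^2)$ as $v\to\overline x$, then $\overline x$ is a global minimizer. In particular, every local minimizer is global.
\item[$(b)$] Let $h$ be $C^2$ near $\overline x$. Then $\overline x$ is a global minimizer if and only if $\nabla h(\overline x)=0$ and $\nabla^2h(\overline x)\succeq0$. Moreover, \eqref{eq:second} holds for all $z\in H$ and $\gamma>0$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Let $y\in\dom h$, $y\ne\overline x$. Apply \eqref{eq:main} with $c=x=\overline x$ and $r^2=2t\|y-\overline x\|^2$. This gives $h(\overline x)-o(t)\le(1-t)h(\overline x)+th(y)$ as $t\downarrow0$, so $h(\overline x)\le h(y)$.

$(b)$ The conditions are always necessary. For sufficiency, apply $(a)$ and Taylor's formula to $h$ and to $h+\|\cdot-z\|^2/(2\gamma)$. The latter function is prox-Chebyshev by Remark \ref{re:basic}$(i)$.
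\end{proof}

\subsection{Prox-Chebyshev extensions of arbitrary functions}

We now consider functions of the form $\Lambda(x,\|x\|^2+\|w\|^2)$ on $X\times\ell_2$, with $\Lambda$ convex. They resemble the factorized semidefinite programs of Burer and Monteiro \cite{BUM}. At a center $(z,0)$, their proximal points can fill a whole sphere in the variable $w$. The next theorem removes all such ties with a single smooth perturbation.

\begin{theorem}\label{th:model}
There is a $C^\infty$ function $m:X\times\ell_2\to[-1,1]$, each of whose derivatives is bounded, with the following properties.
\begin{itemize}
\item[$(a)$] On $X\times\{0\}$, $m$ agrees to infinite order with
\[
 m_0(x,w)=-\frac{\|w\|^2}{1+\|x\|^2+\|w\|^2}.
\]
\item[$(b)$] Let $\Lambda:X\times\R\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with a finite infimum over $\{(x,s):s\ge\|x\|^2\}$. Then for every $\varepsilon>0$ the function
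\begin{equation}\label{eq:h}
 h(x,w)=\Lambda(x,\|x\|^2+\|w\|^2)+\varepsilon m(x,w)
\end{equation}
is prox-Chebyshev on $X\times\ell_2$.
\end{itemize}
\end{theorem}

We obtain $m$ by restricting a convex function $G$ to a paraboloid. The aim is that each flat piece of $G$ above the paraboloid touches it exactly once. We reach it by raising a starting function in countably many small steps, and we first fix the notation.

For $\xi=(x,s,w)\in X\times\R\times\ell_2$, call $(x,s)$ the \textit{base} of $\xi$, and put $\sigma=1+s$ and $\varrho(\xi)=s-\|x\|^2-\|w\|^2$. Let
\[
 \cO=\{\varrho>-\tfrac12\},\qquad\cP=\{\varrho\ge0\},\qquad\cP_\delta=\{\varrho\ge\delta\},\qquad\Sigma=\{\varrho=0\}.
\]
The paraboloid $\Sigma$ is parametrized by $\iota(x,w)=(x,\|x\|^2+\|w\|^2,w)$. Let $e_1,e_2,\dots$ be the canonical basis of $\ell_2$, and let $P_N$ be the projection onto $E_N=\mathrm{span}\{e_1,\dots,e_N\}$. Put
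\[
 \Phi_N(\xi)=\{(x,s,w')\in\cP:\ P_Nw'=P_Nw\}.
\]

Let $\cT$ be the topology on $\cP$ given by the separable metric $\|x-x'\|+|s-s'|+\sum_k2^{-k}|w_k-w'_k|$. Convergence in $\cT$ means norm convergence of the base and weak convergence of $w$. Since $\|w\|^2\le s-\|x\|^2$ on $\cP$, the following hold.
\begin{itemize}
\item[(T1)] A sequence in $\cP$ with convergent bases has a $\cT$-convergent subsequence.
\item[(T2)] The function $\varrho$ is $\cT$-upper semicontinuous.
\item[(T3)] A sequence that $\cT$-converges to a point of $\Sigma$ converges in norm.
\end{itemize}

We start from $G_0(\xi)=(1+\|x\|^2)/(1+s)-1$, for which $G_0\circ\iota=m_0$. It is convex on $\cO$, since
\begin{equation}\label{eq:breg}
 G_0(\xi)-G_0(\xi_0)-\langle\nabla G_0(\xi_0),\xi-\xi_0\rangle=\sigma\Big[\Big(\frac1\sigma-\frac1{\sigma_0}\Big)^2+\Big\|\frac x\sigma-\frac{x_0}{\sigma_0}\Big\|^2\Big].
\end{equation}
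Call a $C^\infty$ function $G:\cO\to\R$ \textit{admissible} if
\begin{itemize}
\item $G$ and each of its derivatives are bounded on bounded subsets of $\cO$;
\item $G$ and $\nabla G$ are continuous from $(\cP,\cT)$ to the norm topology;
\item $\nabla^2G\succeq c\,\nabla^2G_0$ on $\cO$ for some $c>0$.
\end{itemize}
For a differentiable convex function $G$ on $\cO$, the \textit{face} through $\xi\in\cP$ is
\begin{align*}
 F_G(\xi)&=\{\xi'\in\cP:\ \nabla G(\xi')=\nabla G(\xi)\}\\
 &=\{\xi'\in\cP:\ G(\xi')=G(\xi)+\langle\nabla G(\xi),\xi'-\xi\rangle\}.
\end{align*}
The faces are closed and convex, and they partition $\cP$. If $G$ is admissible, then by \eqref{eq:breg} all points of a face have the same base.

We say that $G$ has \textit{level $N$ at} $\xi$ if $\Phi_N(\xi)\subseteq F_G(\xi)$ and $\nabla_wG(\xi)\in E_N$. In that case $G$ and $\nabla G$ are constant on $\Phi_N(\xi)$, and $G$ also has every larger level at $\xi$.

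\begin{definition}
A pair $(G,Q)$ is \emph{good} if
\begin{itemize}
\item[$(a)$] $G$ is admissible;
\item[$(b)$] $Q\subseteq\cP$ is a $\cT$-closed union of faces of $G$, each of which meets $\Sigma$ in exactly one point;
\item[$(c)$] $G$ has some finite level at every point of $\cP\setminus Q$.
\end{itemize}
\end{definition}

The first lemma selects one point of $\Sigma$ in each face that meets $\cP_\delta$. The selection need not be continuous. We make its range closed by encoding the face in remote coordinates of the selected point.

\begin{lemma}\label{le:select}
Let $(G,Q)$ be good and $\delta>0$. There is a $\cT$-closed set $C$ with $Q\cup\cP_\delta\subseteq C\subseteq\cP$ such that every face of $G$ that meets $C$ contains exactly one point of $C\cap\Sigma$.
\end{lemma}

\begin{proof}
On each face, $\varrho$ has a unique maximizer, namely the point with the least $\|w\|$. The function $\varrho^*(\xi)=\max_{F_G(\xi)}\varrho$ is upper semicontinuous, by (T1), (T2) and the $\cT$-continuity of $\nabla G$. Hence
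\[
 Y=\{\xi\in\cP_\delta\setminus Q:\ \varrho(\xi)=\varrho^*(\xi)\}
\]
is a Borel set for the norm topology. It contains exactly one point of each face that meets $\cP_\delta\setminus Q$, and no other points.

For $\xi\in Y$, let $N(\xi)$ be the least $N$ with $\Phi_N(\xi)\subseteq F_G(\xi)$. For fixed $N$ this inclusion defines a norm closed set of points $\xi$. Indeed, $\Phi_N(\xi)$ is a ball parallel to $E_N^\perp$ whose center and radius depend continuously on $\xi$. Thus $\{(\xi,N(\xi)):\xi\in Y\}$ is Borel. By Lemma \ref{le:LS}, it is the image of a closed set $\Omega\subseteq\N^\N$ under a continuous injection $\omega\mapsto(\xi_\omega,N_\omega)$.

Write $\xi_\omega=(x_\omega,s_\omega,w_\omega)$ and $\kappa(N,k,j)=2^N3^k5^j$. Define
\[
 a(\omega)=\Big(x_\omega,\ s_\omega,\ P_{N_\omega}w_\omega+t_\omega\sum_{k\ge1}2^{-k/2}e_{\kappa(N_\omega,k,\omega_k)}\Big),
\]
where $t_\omega=(s_\omega-\|x_\omega\|^2-\|P_{N_\omega}w_\omega\|^2)^{1/2}\ge\sqrt\delta$. The map $a$ is norm continuous, and
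\[
 a(\omega)\in\Sigma\cap\Phi_{N_\omega}(\xi_\omega)\subseteq F_G(\xi_\omega).
\]

The set $Z=a(\Omega)$ is norm closed. To see this, let $a(\omega^j)$ converge in norm. For fixed $k$, its coordinate with index $\kappa(N_{\omega^j},k,\omega^j_k)$ is at least $2^{-k/2}\sqrt\delta$. A convergent sequence in $\ell_2$ has uniformly small tails, so these indices are bounded in $j$. Hence $\{\omega^j_k\}_j$ is bounded for each $k$. A subsequence of $\{\omega^j\}_j$ therefore converges to some $\omega\in\Omega$, and the limit of $a(\omega^j)$ is $a(\omega)$.

Let $C$ be the union of $Q$, $\cP_\delta$ and the $\cT$-closure of $Z$. It is $\cT$-closed, and (T3) gives $C\cap\Sigma=(Q\cap\Sigma)\cup Z$.

Suppose that $a(\omega^j)$ $\cT$-converges to $\xi$. The points $\xi_{\omega^j}\in\cP_\delta$ have the same bases and the same gradients as the points $a(\omega^j)$. By (T1) and (T2), they have a $\cT$-cluster point in $\cP_\delta\cap F_G(\xi)$. So every face that meets $C$ meets $Q\cup\cP_\delta$. If it meets $Q$, then it lies in $Q$, misses $Z$ and meets $\Sigma$ once. Otherwise it contains exactly one point of $Z$.
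\end{proof}

For $C$ as in Lemma \ref{le:select}, let $Q'$ be the union of the sets $\cco(F\cap C)$ over all faces $F$ of $G$. By \eqref{eq:hull}, each nonempty set $F\cap Q'=\cco(F\cap C)$ meets $\Sigma$ in exactly one point. The next two lemmas raise $G$ at all points of $\cP\setminus Q'$.

\begin{lemma}\label{le:sep}
For every $\xi_0\in\cP\setminus Q'$ there is a continuous affine function $\ell$ such that $\nabla_w\ell$ is finitely supported, $\ell(\xi_0)>G(\xi_0)$, $\ell\le G$ on $Q'$, and $\{\xi\in\cO:\ell(\xi)>G(\xi)\}$ is bounded. In particular, $Q'$ is $\cT$-closed.
\end{lemma}

\begin{proof}
Let $F=F_G(\xi_0)$, and let $T$ be the affine tangent function of $G$ at $\xi_0$. Since $\xi_0\notin Q$, the vector $\nabla_wT$ is finitely supported. The face $F$ is bounded and has a constant base. So there is a function $\beta(\xi)=\langle b,w\rangle+b_0$, with $b$ finitely supported, such that $\beta(\xi_0)>0$ and $\beta<0$ on $F\cap C$. (If $F\cap C=\emptyset$, take $\beta=1$.) On $\cO$ we have $|\beta|\le M\sqrt\sigma$ for some $M$.

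For $t\in\,]0,1]$ put $\ell_t=T+t\beta$, so that $\ell_t(\xi_0)>G(\xi_0)$. If $\xi\in\cO$ and $\ell_t(\xi)>G(\xi)$, then \eqref{eq:breg} gives
\begin{equation}\label{eq:loc}
 c\,\sigma\Big[\Big(\frac1\sigma-\frac1{\sigma_0}\Big)^2+\Big\|\frac x\sigma-\frac{x_0}{\sigma_0}\Big\|^2\Big]\le G(\xi)-T(\xi)<t\beta(\xi)\le tM\sqrt\sigma .
\end{equation}
This bounds $\sigma$, and hence $\xi$, independently of $t$.

Suppose that there are $t_j\to0$ and $\xi_j\in C$ with $\ell_{t_j}(\xi_j)>G(\xi_j)$. By \eqref{eq:loc}, $\beta(\xi_j)>0$, $(G-T)(\xi_j)\to0$, and the bases of $\xi_j$ converge. By (T1) there is a $\cT$-cluster point $\xi\in F\cap C$ with $\beta(\xi)\ge0$, a contradiction.

Hence $\ell=\ell_t$ satisfies $\ell\le G$ on $C$ for small $t$. As $\ell-G$ is affine on each face, $\ell\le G$ on $Q'$. The last assertion holds because $\ell-G$ is $\cT$-continuous.
\end{proof}

For a smooth function $g$ on $\cO$, let $|g|_n$ be the supremum of the norms of all derivatives of orders $0,\dots,n$ of $g$ on $\cO$ and of $g\circ\iota$ on $X\times\ell_2$. The following proof uses smoothed maxima, a standard device in convex approximation (see, for instance, \cite{AZA}).

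\begin{lemma}\label{le:raise}
For every $n\in\N$ there is a $C^\infty$ function $g\ge0$ on $\cO$ such that $(G+g,Q')$ is good, $g$ vanishes to infinite order on $Q'$, $|g|_n\le2^{-n}$, and $|g|_j<+\infty$ for all $j$.
\end{lemma}

\begin{proof}
If $Q'=\cP$, take $g=0$. Otherwise, as $(\cP,\cT)$ is separable and metrizable, there are functions $\ell_1,\ell_2,\dots$ as in Lemma \ref{le:sep} such that the bounded sets $U_i=\{\ell_i>G\}$ cover $\cP\setminus Q'$. Choose $\lambda_i\in\,]0,1]$ with $\lambda_i(\ell_i-G)\le1/i$ on $\cO$.

Let $\theta(t)=0$ for $t\le0$ and $\theta(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$. This function is $C^\infty$ and convex, and $0\le\theta'\le1$. Define
\[
 g_0=0,\qquad g_i=g_{i-1}+\eta_i\,\theta(d_i),\qquad d_i=\lambda_i(\ell_i-G)-g_{i-1}.
\]
The function $\theta(d_i)$ vanishes to infinite order outside the bounded set $U_i$. So all the quantities $|\theta(d_i)|_j$ are finite, and we can choose $\eta_i\in\,]0,2^{-i}]$ with $\eta_i|\theta(d_i)|_{i+n}\le2^{-i-n}$.

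The limit $g=\lim_ig_i$ is then $C^\infty$, satisfies the stated bounds and vanishes to infinite order on $Q'$. Moreover, $g_i>0$ on $U_i$, so the zero set of $g$ in $\cP$ is exactly $Q'$. We check the three conditions for a good pair.

$(a)$ The $\cT$-continuity of $g$ and $\nabla g$ follows by induction and uniform convergence. With $\theta'$ and $\theta''$ evaluated at $d_i$, we have
\begin{align*}
 \nabla^2(G+g_i)={}&(1-\eta_i\theta')\nabla^2(G+g_{i-1})+\eta_i\theta'(1-\lambda_i)\nabla^2G\\
 &+\eta_i\theta''\,\nabla d_i\otimes\nabla d_i .
\end{align*}
By induction, $\nabla^2(G+g)\succeq\prod_i(1-2^{-i})\,\nabla^2G$. The product is positive, so $G+g$ is admissible.

$(b)$ At a point $\xi\in Q'$, the functions $G$ and $G+g\ge G$ have the same tangent function. Hence $F_{G+g}(\xi)=F_G(\xi)\cap Q'$. This set lies in $Q'$ and meets $\Sigma$ exactly once.

$(c)$ Let $\xi\in\cP\setminus Q'$, and choose $j$ with $g_j(\xi)>1/j$. Since $\xi\notin Q$, there is an $N$ such that $G$ has level $N$ at $\xi$ and $\nabla_w\ell_1,\dots,\nabla_w\ell_j\in E_N$. By the recursion, $g_j$ and $\nabla g_j$ are constant on $\Phi_N(\xi)$, and $\nabla_wg_j(\xi)\in E_N$. For $i>j$ we have $d_i\le1/i-g_j(\xi)<0$ on $\Phi_N(\xi)$, so $\nabla g=\nabla g_j$ there. Thus $G+g$ has level $N$ at $\xi$.
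\end{proof}

\begin{proof}[Proof of Theorem \ref{th:model}]
Let $Q_0=\{(x,\|x\|^2,0):x\in X\}$. The faces of $G_0$ are the sets of all points of $\cP$ with a given base, so $(G_0,Q_0)$ is good. Apply Lemmas \ref{le:select}--\ref{le:raise} repeatedly, with $\delta=1/n$ at the $n$th step. We obtain good pairs $(G_n,Q_n)$ with
\[
 Q_n\supseteq Q_{n-1}\cup\cP_{1/n},\qquad G_n\ge G_{n-1},\qquad|G_n-G_{n-1}|_n\le2^{-n},
\]
where $G_n-G_{n-1}$ vanishes to infinite order on $Q_n$.

The limit $G=\lim_nG_n$ is convex and $C^\infty$ on $\cO$. It satisfies $0\le G-G_0\le1$ and $|G-G_0|_j<+\infty$ for all $j$. Put $m=G\circ\iota$. As $-1\le m_0\le0$ and each derivative of $m_0$ is bounded, $m$ has the stated bounds and satisfies $(a)$.

Let $\xi\in\cP\setminus\Sigma$. Then $\xi\in Q_n$ for some $n$. We have $G\ge G_n$ on $\cO$, with equality on $Q_n\supseteq F_{G_n}(\xi)$. Hence $F_G(\xi)=F_{G_n}(\xi)$, and so
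\begin{equation}\label{eq:once}
 F_G(\xi)\ \text{has a constant base and meets $\Sigma$ exactly once.}
\end{equation}

To prove $(b)$, fix $z=(z_1,z_2)\in X\times\ell_2$ and $\gamma>0$. On $\cP$ define
\[
 J(\xi)=\Lambda(x,s)+\varepsilon G(\xi)+\frac{s-2\langle x,z_1\rangle-2\langle w,z_2\rangle+\|z\|^2}{2\gamma}.
\]
Then $J\circ\iota=h+\|\cdot-z\|^2/(2\gamma)$, and $h$ is proper and lower semicontinuous. The function $J$ is proper, convex, lower semicontinuous and coercive on $\cP$. So its set $S$ of minimizers is nonempty and convex. It suffices to show that $S\cap\Sigma$ is a singleton.

If $S\subseteq\Sigma$, this holds because $\Sigma$ contains no segment. Otherwise take $\xi\in S\setminus\Sigma$. By \eqref{eq:once}, it is enough to prove that $S=F_G(\xi)$.

If $\xi'\in S$, then $J$ is constant on $[\xi,\xi']$. Its convex summand $\varepsilon G$ is then affine on this segment, so $\xi'\in F_G(\xi)$. Conversely, since $\varrho(\xi)>0$, the variable $w$ can be moved freely near $\xi$, which gives $\varepsilon\nabla_wG(\xi)=z_2/\gamma$. Any $\xi'\in F_G(\xi)$ has the same base as $\xi$, so
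\[
 J(\xi')-J(\xi)=\langle\varepsilon\nabla_wG(\xi)-z_2/\gamma,\,w'-w\rangle=0 .
\]
Thus $\xi'\in S$.
\end{proof}

The extension theorem now follows by choosing $\Lambda$.

\begin{theorem}\label{th:ext}
Let $f:X\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$.
\begin{itemize}
\item[$(a)$] There is a prox-Chebyshev function $h$ on $X\times\ell_2$ with $h(\cdot,0)=f$, $\inf h\ge\inf f-\varepsilon$ and
\[
 {}^\gamma f(z)-\varepsilon\le{}^\gamma h(z,0)\le{}^\gamma f(z),\quad\forall\,z\in X,\ \forall\,\gamma>0 .
\]
\item[$(b)$] Let $f$ be weakly convex and of class $C^k$, where $1\le k\le\infty$. Then there is a prox-Chebyshev function $h$ of class $C^k$ on $X\times\ell_2$ with $h(\cdot,0)=f$ and $\inf h\ge\inf f-2\varepsilon$. If $f$ is $C^\infty$ and bounded together with each of its derivatives, then so is $h$.
\end{itemize}
\end{theorem}

\begin{proof}
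$(a)$ Let $\Lambda$ be the supremum of all continuous affine functions $A$ on $X\times\R$ with $A(x,\|x\|^2)\le f(x)$ for all $x$, and define $h$ by \eqref{eq:h}. The constant $\inf f$ is one of these functions, so $\Lambda\ge\inf f$. For $z\in X$ and $\gamma>0$, so is
\[
 A(x,s)={}^\gamma f(z)-\frac{s-2\langle x,z\rangle+\|z\|^2}{2\gamma}.
\]
Since $f$ is lower semicontinuous and bounded below, ${}^\gamma f(z)\to f(z)$ as $\gamma\downarrow0$. Hence $\Lambda(z,\|z\|^2)=f(z)$. This gives $h(\cdot,0)=f$ and the upper estimate for the envelope. The inequalities $\Lambda\ge A$ and $m\ge-1$ give the lower one. Theorem \ref{th:model} shows that $h$ is prox-Chebyshev.

$(b)$ Choose $L>0$ such that $f+L\|\cdot\|^2$ is convex. Let $\chi:\R\to\R$ be $C^\infty$, convex and nondecreasing, with $\chi(t)=t$ for $t\ge\inf f$ and $\chi(t)=\inf f-\varepsilon$ for $t\le\inf f-2\varepsilon$. Then $\Lambda(x,s)=\chi(f(x)+L\|x\|^2-Ls)$ is convex, and \eqref{eq:h} becomes
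\[
 h(x,w)=\chi\big(f(x)-L\|w\|^2\big)+\varepsilon m(x,w).
\]
This function has the required properties. For the last assertion, note that a bounded Hessian implies weak convexity. Moreover, when $f$ is bounded, the first summand is constant for large $\|w\|$.
\end{proof}

\begin{example}\label{ex:ext}
\begin{itemize}
\item[$(i)$] Take $X=\R$ and $f(x)=\min\{|x-1|,|x+1|\}$. The extension in Theorem \ref{th:ext}$(a)$ is neither weakly convex nor quasiconvex, because $f$ is neither. By Remark \ref{re:basic}$(ii)$, it is not prox-convex on the whole space.
\item[$(ii)$] A nonglobal local minimizer of $f$ is never a local minimizer of a prox-Chebyshev extension, by Corollary \ref{cor:global}.
\item[$(iii)$] Take $X=\{0\}$ and $h(w)=\max\{-\|w\|^2,-1\}+\varepsilon m(w)$. Let $c=x=0$, $\|y\|=1$ and $r\le1$. The two sides of the conclusion of \eqref{eq:main} are then $-r^2$ and $-t$, up to $\varepsilon$. So the threshold for $r^2$ in \eqref{eq:main} cannot be lowered by any constant factor.
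\end{itemize}
\end{example}

\section{Proximal point type algorithms for prox-Chebyshev functions}\label{sec:4}

Theorem \ref{th:ineq} gives a decrease of order $r^2$ within distance $r$ of every nonoptimal point. For small $r$ this outweighs any regularizer of order $p>2$. We therefore consider the high-order proximal point method (see \cite{NES}) and the ball-proximal method (see \cite{GLR}). Their subproblems need not have exact solutions, so we only ask for half of the optimal decrease. Under the assumptions below this can always be achieved.

\begin{theorem}\label{th:alg}
Let $h$ be prox-Chebyshev on $H$, and let $x^0\in\dom h$ be such that $\{h\le h(x^0)\}$ has diameter at most $R\in\,]0,+\infty[$. Then $\inf h$ is finite. For a sequence $\{x^k\}_{k\ge0}$ put $\Delta_k=h(x^k)-\inf h$.
\begin{itemize}
\item[$(a)$] Let $p>2$ and $\gamma>0$. Suppose that for all $k\ge0$
\begin{equation}\label{eq:step}
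 h(x^k)-h(x^{k+1})\ge\frac12\Big(h(x^k)-\inf_{x\in H}\Big[h(x)+\frac{\|x-x^k\|^p}{p\gamma}\Big]\Big).
\end{equation}
Then
\[
 \Delta_k\le\max\Big\{\Delta_0,\frac{2R^p}{p\gamma}\Big\}\Big(1+\frac{k}{2(p-2)}\Big)^{-(p-2)/2}.
\]
\item[$(b)$] Let $0<r\le R$. Suppose that $h(x^k)-h(x^{k+1})\ge\frac12\big(h(x^k)-\inf_{\B(x^k,r)}h\big)$ for all $k\ge0$. Then
\[
 \Delta_k\le\Big(1-\frac{r^2}{2R^2}\Big)^k\Delta_0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The function $h+\frac12\|\cdot\|^2$ has a minimum and the sublevel set is bounded, so $\inf h$ is finite. In both cases $\{h(x^k)\}_k$ is nonincreasing. Apply \eqref{eq:main} with $c=x=x^k$, and take the infimum over $y$ in the sublevel set. This gives
\begin{equation}\label{eq:dec}
 \inf_{\B(x^k,r)}h\le h(x^k)-t\Delta_k\quad\text{whenever }t\in[0,1]\text{ and }r>\sqrt t\,R .
\end{equation}
Letting $t\uparrow r^2/R^2$ proves $(b)$.

For $(a)$, put $M=\max\{\Delta_0,2R^p/(p\gamma)\}$, $\delta_k=\Delta_k/M\le1$ and $q=2/(p-2)$. Take $t=\delta_k^q$, so that $t^{p/2}=t\delta_k$, and let $r\downarrow\sqrt t\,R$ in \eqref{eq:dec}. The parenthesis in \eqref{eq:step} is then at least
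\[
 t\Delta_k-\frac{t^{p/2}R^p}{p\gamma}\ge\frac{t\Delta_k}{2}.
\]
Hence $\delta_{k+1}\le\delta_k(1-\delta_k^q/4)$. As long as $\delta_{k+1}>0$, Bernoulli's inequality gives $\delta_{k+1}^{-q}\ge\delta_k^{-q}+q/4$. Therefore $\delta_k\le(1+qk/4)^{-1/q}$.
\end{proof}

In the smooth case one obtains a global rate for the method of Nesterov and Polyak \cite{NEP}, which uses only two derivatives at the current iterate.

\begin{corollary}\label{cor:newton}
Under the assumptions of Theorem \ref{th:alg}, let $h$ be $C^2$ on $H$ with an $L$-Lipschitz Hessian, where $L>0$. Put
\[
 M_k(d)=\langle\nabla h(x^k),d\rangle+\frac12\langle\nabla^2h(x^k)d,d\rangle+\frac L6\|d\|^3,
\]
and let $x^{k+1}=x^k+d^k$ with $M_k(d^k)\le\frac12\inf M_k$. Then
\[
 \Delta_k\le\frac{\max\{\Delta_0,2LR^3/3\}}{\sqrt{1+k/2}} .
\]
\end{corollary}

\begin{proof}
Taylor's formula gives
\[
 h(x^k+d)-h(x^k)\le M_k(d)\le h(x^k+d)-h(x^k)+\frac L3\|d\|^3 .
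\]
So \eqref{eq:step} holds with $p=3$ and $\gamma=1/L$.
\end{proof}

The condition $p>2$ cannot be dropped, even for smooth functions and exact steps.

\begin{example}\label{ex:stall}
Take $X=\{0\}$ and $\varphi(w)=m(w)+\frac12\|w\|^2$ on $\ell_2$. By Theorem \ref{th:model}, $\varphi$ is prox-Chebyshev and coercive, and its Hessian is bounded and Lipschitz. Moreover, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=-\id$. Given $\overline\gamma>0$, put $h=\varphi/\overline\gamma$. By \eqref{eq:second}, $\prox_{\gamma h}(0)=0$ for all $\gamma\le\overline\gamma$. So the classical proximal point algorithm with stepsizes at most $\overline\gamma$, started at the origin, stays at a strict local maximizer. Theorem \ref{th:alg} and Corollary \ref{cor:newton} apply to the same function and the same starting point.
\end{example}

\section{Conclusions and future work}

On a separable Hilbert space, uniqueness of the proximal step for all centers and all stepsizes does not imply convexity, and it puts no restriction on the values of a function on a subspace of infinite codimension, beyond lower semicontinuity, as long as these values are bounded below. It does imply that local minima are global. With a bounded initial sublevel set, it also implies that proximal point methods of order $p>2$ approach the global infimum at explicit rates.

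Several questions remain open. Our rates concern function values, and we have proved neither their optimality nor the convergence of the iterates. We do not know whether the classical proximal point algorithm minimizes every smooth coercive prox-Chebyshev function from a generic starting point. Separability was used in Step 2 of the proof of Theorem \ref{th:path} and in the construction of $m$, and it would be interesting to remove it.

\end{document}
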